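# PROXIMAL CAUSAL INFERENCE WITH PROXIES MISSING NOT AT RANDOM: THREE CAUSES OF MISSINGNESS, BUT NOT FOUR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proximal causal inference involves five variables: an unmeasured confounder, two proxies, a treatment and an outcome. Existing corrections for a missing outcome proxy assume missingness at random (MAR), which lets missingness depend on the three fully observed variables only. We show that almost any other three will do. With finitely many latent classes, conditionally independent measurements and an explicit completeness condition, the causal mean is generically identified when missingness depends, in an unspecified way, on any three of the five variables, with one exceptional triple. The three may include the confounder and the missing proxy, and the analyst need not know which three they are. The classification is sharp: identification fails for every set of four variables, and for the exceptional triple we find the exact identified set. When the triple is known, eight of the nine positive cases extend to continuous confounders under a range condition. For categorical data, one estimator attains, under each admissible class of mechanisms, the efficiency bound of an analyst who knows the class.

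## 1 INTRODUCTION

Proximal methods remove the bias caused by an unmeasured confounder $U$ by using a treatment proxy $Z$ and an outcome proxy $W$ (Kuroki & Pearl, 2014; Miao et al., 2018). ProxMAR (Anonymous, 2027) extends them to studies where $W$ is sometimes unrecorded. It assumes that the chance of recording $W$ depends only on $Z$, the treatment $A$ and the outcome $Y$, and it leaves departures from this assumption open. Such departures are to be expected. If a clinician's unrecorded impression of a patient affects treatment, it probably also affects which tests are ordered.

Existing theory covers little of this problem. Graphical criteria concern recovery of the law of the measured variables and exclude self-censoring (Nabi et al., 2020). Shadow-variable methods allow self-censoring, but need an observed variable that is complete for the missing one (d'Haultfoeuille, 2010; Yang et al., 2019; Zuo et al., 2026). That fails in our model whenever $W$ has more values than $U$. Missingness or selection driven by a latent variable has been studied for particular mechanisms, in clustering (Sportisse et al., 2021), outcome-dependent sampling (Li et al., 2022) and missing outcomes (Park et al., 2026). For complete data, latent structure is identified by the array and spectral arguments of Kruskal (1977), Hu & Schennach (2008) and Allman et al. (2009); see Guo et al. (2026) for a recent treatment. These arguments use conditional independences that missingness can destroy among complete cases.

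We classify all 32 sets of variables on which missingness might depend. The starting point is that the fully observed law of $(Z,A,Y)$ fixes the latent structure in each treatment arm up to one linear operator. Two explanations of the data give the same causal mean if their operators agree across arms. The complete cases are therefore needed only to force this agreement, which they can do without identifying the law of $W$.

We obtain four results. Theorem 1 gives identification over the union of 25 classes of mechanisms. Theorem 2 treats the remaining seven and shows that none can be added. Theorem 3 allows continuous confounders, and Theorem 4 gives adaptive efficient estimation.

## 2 PROBLEM FORMULATION

### 2.1 Causal target and proxy model

Let $A\in\{0,1\}$. The variables $W,Z,Y$ take values in Euclidean sets $\mathcal W,\mathcal Z,\mathcal Y$, which may be discrete or continuous and carry σ-finite reference measures of full support. The confounder takes values in a compact metric space $\mathcal U$ with a finite measure $\nu$ of full support. If $\mathcal U=\{1,\dots,k\}$, then $\nu$ is counting measure. Observed covariates are conditioned on and suppressed. The target is $\beta(a)=\mathbb E\{Y(a)\}$. If $Y$ is a vector, means refer to one chosen coordinate.

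**Assumption 1 (Proxy model).** We have $Y=Y(A)$, $Y(a)\perp\!\!\!\perp A\mid U$ and $\mathbb E|Y(a)|<\infty$. The joint density is
$$p(u,w,z,a,y)=f_u(w)\,g_{ua}(z)\,h_{ua}(y),$$
where $f_u(w)=p(w\mid u)$, $g_{ua}(z)=p(u,a,z)$ and $h_{ua}(y)=p(y\mid u,a)$ are positive and jointly continuous.

This is the measurement model of Kuroki & Pearl (2014). It lets $Z$ affect $A$. Unlike the model of ProxMAR, it excludes a direct effect of $W$ on $Y$.

We regard $f(w)$, $g_a(z)$ and $h_a(y)$ as functions of $u$, multiply them pointwise, and write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\nu)$. Then
$$\beta(a)=\sum_{b=0}^1\iint y\,\langle g_b(z),h_a(y)\rangle\,dz\,dy.\tag{1}$$

A family of functions on $\mathcal U$ is **complete** if its span is dense in $C(\mathcal U)$. We call $g$ **quadratically complete** if no nonzero symmetric finite signed measure $\zeta$ on $(\mathcal U\times\{0,1\})^2$ satisfies
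$$\iint g_s(z)g_t(z)\,d\zeta(s,t)=0\quad\text{for all }z.$$
With $k$ classes, completeness means spanning $\mathbb R^k$. Quadratic completeness means that the $k(2k+1)$ products $g_{ua}g_{vb}$ are linearly independent.

**Assumption 2 (Informative measurements).** We have $|\mathcal U|\ge2$, the family $\{f(w)\}$ is complete, and $g$ and $h$ are quadratically complete. If $|\mathcal U|=k<\infty$, then $|\mathcal W|>k$.

For example, let $g_s(z)=c_s\,b(z)\exp(\theta_s^\top z)$ on an open set, where $\theta_s+\theta_t$ determines the unordered pair $\{s,t\}$. Uniqueness of Laplace transforms gives quadratic completeness, whether $U$ is finite or continuous. With $k$ classes, this covers scalar normal measurements with a common variance and almost any means. For categorical data with $|\mathcal W|>k$ and $|\mathcal Z|,|\mathcal Y|\ge k(2k+1)$, Assumption 2 holds for almost every law. Indeed, the relevant determinants are polynomials, and the exponential example on a grid makes them nonzero Vandermonde determinants.

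### 2.2 Observed data and missingness classes

We observe $(Z,A,Y,\delta_W,\delta_WW)$, where $\delta_W$ indicates that $W$ is recorded. The **mechanism** is $e=\Pr(\delta_W=1\mid U,W,Z,A,Y)$.

For $S\subseteq\{U,W,Z,A,Y\}$, let $\mathcal E_S$ contain all continuous functions of the variables in $S$ with values in $(0,1)$. We write sets as strings, so MAR is the class $\mathcal E_{ZAY}$. The observed law is equivalent to the two densities
$$p_a(z,y)=\langle g_a(z),h_a(y)\rangle,\qquad q_a(w,z,y)=\langle g_a(z),\,e\,f(w)\,h_a(y)\rangle.\tag{2}$$

An **$S'$-alternative** is a tuple $(f',g',h',e')$ that satisfies Assumption 1, has $e'\in\mathcal E_{S'}$, and yields the same $p_a$ and $q_a$. When $U$ has $k$ values, alternatives have at most $k$ latent classes. Alternatives need not satisfy Assumption 2.

A property holds for **generic** $e\in\mathcal E_S$ if it holds whenever $\Phi\{e(s_1),\dots,e(s_n)\}\ne0$, for some fixed distinct points $s_i$ and some nonzero polynomial $\Phi$. The excluded set is closed and nowhere dense in the uniform norm. For categorical data it is also Lebesgue-null.

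## 3 IDENTIFICATION UNDER NONIGNORABLE PROXY MISSINGNESS

### 3.1 Three variables, not known in advance

Define the family of 25 sets
$$\mathcal S=\{S:\ |S|\le3,\ S\ne UWA\}.$$

**Theorem 1.** *Suppose $U$ has $k$ values and Assumptions 1 and 2 hold. Let $S\in\mathcal S$. For generic $e\in\mathcal E_S$, every $S'$-alternative, for every $S'\in\mathcal S$, has the true causal means $\beta(0)$ and $\beta(1)$. If $S\not\subseteq UW$, then $S'$-alternatives exist only for $S'\supseteq S$.*

The data therefore determine the causal means without knowledge of $S$. Unless $S\subseteq UW$, they also determine $S$, as the smallest set in $\mathcal S$ that fits. Genericity is required of the true mechanism only. The proof identifies the whole distribution of each $Y(a)$.

Two examples, both on compact spaces, clarify the statement. First, the law of $W$ need not be identified. For $S=W$, we may replace $(f,e)$ by $(tf,e/t)$ for any $t(w)$ near one with $\int tf_u=1$ for all $u$. Second, genericity cannot be dropped. The mechanism $e=c/f_u(w)$ gives $q_a=cp_a$, so the recorded proxy is pure noise.

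### 3.2 The remaining classes

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) Let $|S|\ge4$ and $e\in\mathcal E_S$. Let $\mathcal W,\mathcal Z,\mathcal Y$ be compact, and suppose $\mathbb E(Y\mid U=u,A=a)$ varies with $u$. If $S=UWZY$, suppose also that $\Pr(A=1\mid u,z,y)$ varies with $u$ at every $(z,y)$. Then the values of $\beta(a)$ among $S$-alternatives include an open interval around the truth.*

*(ii) Let $U$ have $k$ values, let Assumption 2 hold, and let $e\in\mathcal E_{UWA}$. Suppose $F_a(w)=e(\cdot,w,a)f(w)$ is complete for each $a$. Call a permutation $\sigma$ feasible if*
$$\int\max\{F_{u0}(w),F_{\sigma(u)1}(w)\}\,dw<1\quad\text{for every }u.$$
*Put $\pi_{ua}=\Pr(U=u,A=a)$ and $\mu_{ua}=\mathbb E(Y\mid U=u,A=a)$. The values of $(\beta(0),\beta(1))$ among $UWA$-alternatives are exactly*
$$\sum_u(\pi_{u0}+\pi_{\sigma(u)1})\,(\mu_{u0},\ \mu_{\sigma(u)1}),\qquad\sigma\text{ feasible}.\tag{3}$$
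*Every permutation is feasible if $\Pr(\delta_W=1\mid U,A)\le1/2$. Only the identity is feasible if $\Pr(\delta_W=0\mid U,A)\le\Delta/2$, where $\Delta=\min_{u\ne v}\mathrm{TV}(f_u,f_v)$.*

For categorical data with $k\ge2$, the conditions in (i) hold for almost every law. Part (ii) explains the exceptional triple. The latent classes are recovered within each arm, but heavy missingness prevents matching them across arms. Label ambiguities of this type appear for complete data in Allman et al. (2015).

### 3.3 Continuous confounders

For general $\mathcal U$, we replace the bound on the number of classes by a range condition. Alternatives may have any compact latent space, but each $h'_a$ must be complete and must generate the same space
$$\mathcal H_a=\{y\mapsto\langle h_a(y),\psi\rangle:\ \psi\in L^2(\nu)\}\tag{4}$$
as $h_a$. The model thus fixes how much the outcome kernel smooths, in the spirit of link conditions for inverse problems (Chen & Reiss, 2011). The condition is automatic for finite $U$. It does not by itself identify $\beta$, because the alternatives in Theorem 2(i) preserve $\mathcal H_a$.

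**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and restrict alternatives as above. Let $S$ be one of the following eight triples, and let $e\in\mathcal E_S$ satisfy the stated condition. Then every $S$-alternative has the true causal means.*

| $S$ | Condition on $e$ |
|---|---|
| $ZAY,\ WAY,\ WAZ,\ WZY$ | none |
| $UAY$ | $\{e\,h_a(y)\}_y$ is complete for each $a$ |
| $UAZ$ | $\{e\,g_a(z)\}_z$ is complete for each $a$ |
| $UWY$ | $\{e\,f(w)\}_w$ is complete for each $y$ |
| $UWZ$ | $\{e\,f(w)\}_w$ is complete for each $z$ |

Each condition says that a measurement remains informative about $U$ among complete cases. Except for $UWY$, the proof uses quadratic completeness of $h$ only within each arm. Those seven cases therefore also cover null and constant treatment effects.

## 4 STATISTICAL PROPERTIES

Let all variables be categorical, with $k\ge2$ known, $|\mathcal W|>k$ and $|\mathcal Z|,|\mathcal Y|\ge k(2k+1)$. Fix a small $\varepsilon>0$. Let $\Theta_S$ be the polytope of parameters $(f,g,h,e)$ with $e\in\mathcal E_S$ and all entries in $[\varepsilon,1-\varepsilon]$. Let $\mathcal M_S$ be the resulting set of observed cell probabilities.

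List the sets in $\mathcal S$ in nondecreasing order of $\dim\mathcal M_S$. Given $n$ independent records, let $\widehat S$ be the first set for which $\mathcal M_S$ is within $n^{-1/4}$ of the empirical cell probabilities, or the last set if there is none. Let $\widehat\beta$ be the value of (1) at a maximizer of the likelihood over $\Theta_{\widehat S}$.

**Theorem 4.** *For every $S\in\mathcal S$ and almost every parameter in $\Theta_S$,*
$$\sqrt n\,(\widehat\beta-\beta)\rightsquigarrow N(0,V_S),$$
*where $V_S$ is the information bound for $\beta=(\beta(0),\beta(1))$ in the model with $S$ known.*

This statement is pointwise in the parameter. We do not claim uniformity near intersections of the models.

## 5 DISCUSSION

In this model, MAR is one of nine three-variable restrictions that identify the causal mean, and the analyst generically need not choose among them. The results also accommodate some missingness in $Z$. If it depends only on $(U,A,Z)$, then "missing" can be treated as one more value of $Z$. The theorems apply when their hypotheses hold for the recoded variable.

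The assumptions have a cost. They exclude binary outcomes and direct effects of $W$ on $Y$. Theorem 1 also requires treatment and confounder to interact in the outcome law. For continuous $U$, we have not settled the triple $UZY$ or the case of unknown $S$. Estimation with continuous measurements remains to be developed.

## REFERENCES

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.

Allman, E. S., Rhodes, J. A., Stanghellini, E., and Valtorta, M. Parameter identifiability of discrete Bayesian networks with hidden variables. *Journal of Causal Inference*, 2015.

Anonymous. ProxMAR: Neural proximal causal inference with missing outcome proxies. Submitted to ICLR, 2027.

Birch, M. W. A new proof of the Pearson–Fisher theorem. *Annals of Mathematical Statistics*, 1964.

Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.

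Chen, X. and Reiss, M. On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, 2011.

d'Haultfoeuille, X. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 2010.

Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E. L. Functional estimation under proxy-based full-law identification. arXiv:2609.15899, 2026.

Hu, Y. and Schennach, S. M. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 2008.

Kruskal, J. B. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 1977.

Kuroki, M. and Pearl, J. Measurement bias and effect restoration in causal inference. *Biometrika*, 2014.

Li, K. Q., Shi, X., Miao, W., and Tchetgen Tchetgen, E. Doubly robust proximal causal inference under confounded outcome-dependent sampling. arXiv:2208.01237, 2022.

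Miao, W., Geng, Z., and Tchetgen Tchetgen, E. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*, 2018.

Nabi, R., Bhattacharya, R., and Shpitser, I. Full law identification in graphical models of missing data: completeness results. *ICML*, 2020.

Park, S., Yang, S., Lipkovich, I., Ye, W., and Shan, M. Proximal difference-in-differences for causal learning under confounding and outcome drift. arXiv:2611.10310, 2026.

Sportisse, A., Marbac, M., Laporte, F., et al. Model-based clustering with missing not at random data. arXiv:2112.10425, 2021.

Yang, S., Wang, L., and Ding, P. Causal inference with confounders missing not at random. *Biometrika*, 2019.

Zuo, S., Wang, Y., and Yang, F. Identification and estimation of the conditional average treatment effect with nonignorable missing covariates, treatment, and outcome. arXiv:2602.19378, 2026.

## A SHARED LEMMAS

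Write $[\varphi]$ for the operator of multiplication by $\varphi$, and $1$ for the constant function. By continuity, an alternative reproduces (2) at every point.

**Lemma A.1 (Reduction to two operators).** *Under Assumptions 1 and 2, each alternative determines bounded invertible operators $N_a:L^2(\nu)\to L^2(\nu')$ such that, with $M_a=(N_a^*)^{-1}$,*
$$h'_a(y)=N_ah_a(y),\qquad g'_a(z)=M_ag_a(z),\qquad N_a1=1.$$
*If $N_0=N_1$, the alternative has the true distribution of each $Y(a)$.*

*Proof.* Each of $g_a$ and $h_a$ is complete. Otherwise a nonzero measure $\zeta$ annihilates it, and $\zeta\otimes\zeta$ contradicts quadratic completeness.

If $U$ has $k$ values, the functions $p_a(z,\cdot)$ therefore span the $k$-dimensional space $\mathcal H_a$. They also lie in the span of the at most $k$ functions $h'_{ua}$. Hence the alternative has exactly $k$ classes, $h'_a$ is complete, and it generates $\mathcal H_a$. For general $U$, the last two facts are assumed.

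The maps $T\psi=\langle h_a(\cdot),\psi\rangle$ and $T'\psi'=\langle h'_a(\cdot),\psi'\rangle$ are thus injective with equal ranges. The bijection $T^{-1}T'$ has a closed graph, so it is bounded with bounded inverse. Its adjoint $N_a$ satisfies $N_ah_a(y)=h'_a(y)$. Integrating over $y$ gives $N_a1=1$. Equality of $p_a$ and completeness of $h_a$ give $N_a^*g'_a=g_a$.

If $N_0=N_1$, then $\langle g'_b,h'_a\rangle=\langle g_b,h_a\rangle$ for all $a,b$. Summing over $b$ and integrating over $z$ gives the density of $Y(a)$. □

Taking adjoints shows that
$$N_a[\varphi]=[\varphi']N_a\iff M_a[\varphi]=[\varphi']M_a.\tag{5}$$
This lets us exchange $(Y,h,N)$ with $(Z,g,M)$ in the arguments below.

**Lemma A.2.** *Under Assumption 2, the following hold for $g$, and likewise for $h$.*

*(i) The functions $g_1(z)\otimes g_0(z)$ have dense span in $C(\mathcal U^2)$.*

*(ii) For fixed $a$, a bounded operator $B$ having every $g_a(z)$ as an eigenvector is scalar.*

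*Proof.* For (i), place an annihilating measure on the pair of arms $(1,0)$ and symmetrize it. For (ii), $B\otimes I-I\otimes B$ annihilates each $g_a(z)\otimes g_a(z)$. These tensors have dense span in the symmetric part of $L^2(\nu\otimes\nu)$. Hence $B\psi\otimes\psi=\psi\otimes B\psi$ for every $\psi$. Every vector is then an eigenvector, so $B$ is scalar. □

## B KNOWN MECHANISM CLASS

Put $K_a(w)=N_a^{-1}[f'(w)]N_a$, so that $\langle g'_a,f'h'_a\rangle=\langle g_a,K_ah_a\rangle$.

**Lemma B.1.** *Let $F_a(w)\in C(\mathcal U)$ be positive. Suppose*
$$\langle g_a(z),F_a(w)h_a(y)\rangle=c\,\langle g_a(z),K_a(w)h_a(y)\rangle,$$
*where $c>0$ is a function of $WAY$, $WAZ$ or $WZY$. Then $N_a[F_a(w)]=c_a(w)[f'(w)]N_a$ for positive scalars $c_a(w)$. In the case $WZY$, $c_0=c_1$.*

*Proof.* For $WAY$, completeness of $g_a$ gives $F_ah_a=cK_ah_a$. For fixed $w$, every $h_a(y)$ is thus an eigenvector of $[F_a]^{-1}K_a$, which is scalar by Lemma A.2(ii). The case $WAZ$ is symmetric.

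For $WZY$, eliminate $c$ between the arms:
$$\langle g_1,F_1h_1\rangle\langle g_0,K_0h_0\rangle=\langle g_1,K_1h_1\rangle\langle g_0,F_0h_0\rangle.$$
By Lemma A.2(i), $F_1h_1\otimes K_0h_0=K_1h_1\otimes F_0h_0$. So $F_ah_a=c(w,y)K_ah_a$, with one scalar for both arms. Now argue as for $WAY$. □

The next lemma is the usual simultaneous-diagonalization argument (Hu & Schennach, 2008; Kuroki & Pearl, 2014).

**Lemma B.2.** *Fix $a$. Suppose $\langle g_a(z),\tilde f(w)\xi(y)\rangle=\langle g'_a(z),f'(w)\xi'(y)\rangle$, where all factors are positive and continuous, $\int\tilde f(w)\,dw=1$, and $\xi$ is complete. Then $N_a[\tilde f(w)]=[f'(w)]N_a$. The same holds with the roles of $Z$ and $Y$ exchanged.*

*Proof.* Completeness of $g_a$ gives $N_a(\tilde f\xi)=f'\xi'$. Integrating the hypothesis over $w$ gives, in the same way, $N_a\xi=\xi'$. Thus $N_a[\tilde f]$ and $[f']N_a$ agree on a complete family. □

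**Proof of Theorem 3.** By Lemma A.1, it suffices to show that $N_0=N_1$.

*The triples without $U$.* For $ZAY$, we have $e=\int q_a\,dw/p_a=e'$. In all four cases, Lemma B.1 therefore applies with $F_a=f$ and $c=e'/e$. It shows that $[f(w)]$ and $c_a(w)[f'(w)]$ are similar. Their spectral radii agree, so $c_0(w)=c_1(w)$. Applying the operator identity to $1$ gives $N_0f(w)=N_1f(w)$, and $f$ is complete.

*The triples $UAY$ and $UAZ$.* Apply Lemma B.2 with $\tilde f=f$ and $\xi=eh_a$ or $\xi=eg_a$. It gives $N_af(w)=f'(w)$ in both arms.

*The triple $UWY$.* Completeness of $g_a$ gives $N_a(efh_a)=e'f'h'_a$. For fixed $y$, the operators $[h'_a]^{-1}N_a[h_a]$, $a=0,1$, therefore agree on the complete family $\{ef(w)\}_w$. With $\rho_y=h_1(y)/h_0(y)$, this says
$$[\rho'_y]=N_1[\rho_y]N_0^{-1}.$$
Fix $y_0$ and put $r_y=\rho_y/\rho_{y_0}$. Multiplying by $[\rho'_{y_0}]^{-1}$ on the left or on the right gives
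$$[r'_y]=N_0[r_y]N_0^{-1}=N_1[r_y]N_1^{-1}.$$
Since $N_a1=1$, the operators $N_0$ and $N_1$ agree on every polynomial in the functions $r_y$.

These functions separate points. If $r_y(u)=r_y(v)$ for all $y$ and some $u\ne v$, then $h_{u1}h_{v0}$ is proportional to $h_{v1}h_{u0}$, contrary to Lemma A.2(i). The Stone–Weierstrass theorem gives $N_0=N_1$.

*The triple $UWZ$.* The same calculation gives the last display for $M_a$, with ratios of $g$. By (5) it holds for $N_a$, and the conclusion follows as before. □

When $U$ is finite, finitely many $r_y$ separate points, and they can be chosen independently of $e$. The conditions for $UWY$ and $UWZ$ are then needed at only finitely many values of $y$ or $z$.

## C UNKNOWN MECHANISM CLASS

In this appendix $U$ has $k$ values and Assumptions 1 and 2 hold. We use two observations.

**(G)** Consider finitely many functions whose values depend linearly on the values of $e$. If they are linearly independent for one real continuous function $e$ of the variables in $S$, they are independent for generic $e\in\mathcal E_S$. Indeed, independence is witnessed by a determinant at finitely many points, and this determinant is a polynomial in finitely many values of $e$. Finitely many generic properties can be imposed together by multiplying their polynomials.

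**(R)** Fix $w_1,\dots,w_k$ such that the $f(w_j)$ form a basis. The functions $q_0(w_j,\cdot,\cdot)$ are independent for constant $e$, and so for generic $e$. When they are, the vectors $f'(w_j)$ form a basis for every alternative.

For a fixed class $u$ of the alternative, let $m_a$ and $n_a$ be row $u$ of $M_a$ and $N_a$. Put $B_a=m_an_a^\top$. Then $B_a$ has rank one and trace one, and $g'_{ua}h'_{ua}=g_a^\top B_ah_a$.

### C.1 Mechanisms involving neither $Z$ nor $Y$

**Lemma C.1.** *Let $F_0,F_1$ be positive, continuous, integrable and complete. Suppose*
$$\langle g_a(z),F_a(w)h_a(y)\rangle=\langle g'_a(z),e'f'(w)h'_a(y)\rangle,\tag{6}$$
*where $e'$ is a positive continuous function of any triple $S'$. Then $N_0$ and $N_1$ are permutation matrices. Moreover, $N_aF_a(w)=c(\cdot,w,a)f'(w)$, where $c(u,w,a)>0$ depends only on variables in $S'$.*

*Proof.* Suppose $N_a[F_a(w)]N_a^{-1}$ is diagonal for all $w$. By completeness, each row of $N_a$ is then a left eigenvector of every diagonal matrix, and so a multiple of a coordinate vector. Since $N_a1=1$, $N_a$ is a permutation. We use this criterion in all cases but the last.

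*$WAY$, $WAZ$, $WZY$.* Apply Lemma B.1.

*$UWA$.* Completeness of $g_a$ and $h_a$ gives $N_a[F_a]=[e'f']N_a$.

*$UAY$, $UAZ$.* Put $s_a=\int F_a(w)\,dw$. Lemma B.2 gives $N_a[F_a/s_a]=[f']N_a$. Hence $N_a$ is a permutation and $c=N_as_a$.

*$ZAY$.* Integrating (6) over $w$ gives $e'=\langle g_a,s_ah_a\rangle/\langle g_a,h_a\rangle$. Therefore
$$\langle g_a,F_ah_a\rangle\langle g_a,h_a\rangle=\langle g_a,s_ah_a\rangle\langle g_a,K_ah_a\rangle.$$
By quadratic completeness, this is an identity of polynomials in the coordinates of $g_a$ and $h_a$. A bilinear form of rank at least two is irreducible. Choose $w$ with $F_a(w)$ not proportional to $s_a$. Unique factorization forces $s_a=c_a1$ for a scalar $c_a$. Thus $e'=c_a$, and $[F_a(w)]=c_aK_a(w)$ for all $w$.

*$UWY$, $UWZ$.* For $UWY$ we have $N_a(F_ah_a)=e'f'\,N_ah_a$. Eliminating $e'f'$ in row $u$ gives
$$\langle n_1F_1,h_1\rangle\langle n_0,h_0\rangle=\langle n_1,h_1\rangle\langle n_0F_0,h_0\rangle.$$
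By Lemma A.2(i), $n_aF_a(w)=\lambda_u(w)n_a$, with one scalar for both arms. Thus $N_a[F_a(w)]=[\lambda(w)]N_a$ and $c=\lambda/f'$. The case $UWZ$ follows by symmetry and (5).

*$UZY$.* As $(z,y)$ varies, the left side of (6) spans the same functions of $w$ as the $F_{ua}$. The right side lies in the span of the $f'_u$. Hence $f'$ is complete and $F_a=L_af'$ for an invertible matrix $L_a$. Let $r_a$ be column $u$ of $L_a$. Comparing coefficients of $f'_u$ gives
$$g_a^\top[r_a]h_a=e'(u,z,y)\,g_a^\top B_ah_a.$$
Eliminate $e'$ and apply Lemma A.2(i) to $g$ and $h$. This gives $[r_1]\otimes B_0=B_1\otimes[r_0]$, so $[r_a]=c_uB_a$ with a common $c_u\ne0$. Thus $B_a$ is diagonal, of rank one and trace one. It follows that $n_a$ is a coordinate vector and $r_a=c_un_a$. So $N_a$ is a permutation and $N_aF_a=cf'$, with $c$ depending only on $u$. □

**Lemma C.2.** *Suppose, in Lemma C.1, that $S'\ne UWA$ and $F_a=ef$, where $e$ depends on a proper subset of $UWA$. Then $N_0=N_1$.*

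*Proof.* Fix $w,\tilde w$ and put $D_a=\log\{F_a(w)/F_a(\tilde w)\}\in\mathbb R^k$. Because $e$ omits one of $U,W,A$, the vector $D_1-D_0$ is constant. Because $c$ also omits one of them, $N_1D_1-N_0D_0$ is constant.

Hence $(N_1-N_0)D_0$ is constant. Its entries sum to zero, so it vanishes. The permutations $N_0$ and $N_1$ therefore agree on the complete family $\{F_0(w)/F_0(\tilde w)\}_w$. □

### C.2 Excluding incorrect classes

**Lemma C.3.** *Split $x\in\mathbb R^D$ into blocks $x_1,\dots,x_n$. Let $\ell_{i\lambda}$ be a linear form in $x_i$ whose coefficients are polynomials in $\lambda\in\mathbb R^d$, where $d<n$. Consider the set of $x$ for which some $\lambda$ satisfies $\ell_{i\lambda}\ne0$ and $\ell_{i\lambda}(x_i)=0$ for every $i$. This set lies in the zero set of a nonzero polynomial.*

*Proof.* The pairs $(\lambda,x)$ form a semialgebraic set whose fibers over $\lambda$ have dimension at most $D-n$. Its projection to $x$ has dimension at most $d+D-n<D$. So does the Zariski closure of that projection (Bochnak et al., 1998). □

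**Lemma C.4.** *Let $S\in\mathcal S$ contain $Z$ or $Y$, and let $S'$ be a triple not containing $S$. For generic $e\in\mathcal E_S$, there is no $S'$-alternative.*

*Proof.* *Case 1: $S\setminus S'$ contains $Z$ or $Y$.* Say it contains $Z$. An alternative forces $q_0(w,\cdot,y)$ into the span of the $g_{u0}$. Taking $e=t(z)$ makes this function arbitrary, so (G) excludes the alternative.

In the remaining cases we may assume, by symmetry, that $Z\in S\cap S'$.

*Case 2: $W\in S\setminus S'$.* Fix $y$, and $k+1$ values each of $w$ and $z$. Under an alternative, $q_0(\cdot,z,y)$ lies in the span of the $f'_u$, so the matrix $\{q_0(w_i,z_j,y)\}$ is singular. Taking $e=t(w,z)$ makes the matrix arbitrary, so it is generically nonsingular.

*Case 3: $A\in S\setminus S'$.* Here $S'$ is $WZY$, $UWZ$ or $UZY$. We claim that there are fixed points $(w_{ja},y_{ja})$ such that any alternative yields coefficients $c_{ja}$ with
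$$Q_a(z):=\sum_{j=1}^kc_{ja}\,q_a(w_{ja},z,y_{ja})=\eta(z)\gamma_a(z).$$
Here $\eta>0$ is common to both arms, and $\gamma_a>0$ lies in the span of the $g_{ua}$.

- For $WZY$, use a single point $(w,y)$, with $\eta=e'$ and $\gamma_a=\langle g'_a,f'h'_a\rangle$.
- For $UWZ$, fix $w$ and choose $y_{ja}$ so that the $h_a(y_{ja})$ form a basis. Choose the coefficients so that $\sum_jc_{ja}h'_a(y_{ja})$ is the first coordinate vector. Then $\eta=e'(1,w,z)f'_1(w)$ and $\gamma_a=g'_{1a}$.
- For $UZY$, fix $y$ and use (R) to make $\sum_jc_{ja}f'(w_j)$ the first coordinate vector. Then $\eta=e'(1,z,y)$ and $\gamma_a=g'_{1a}h'_{1a}(y)$.

Consequently $\gamma_0Q_1-\gamma_1Q_0=0$. At each $z$, the left side is a linear form in finitely many values of $e$. Different values of $z$ involve disjoint blocks, because $Z\in S$. The forms depend polynomially on $4k$ parameters: the $c_{ja}$ and the coefficients of $\gamma_0,\gamma_1$.

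Each form is nonzero. Since $A\in S$, we may double $e$ in arm 1, and the form then equals $\eta\gamma_0\gamma_1>0$. Lemma C.3 applies because $|\mathcal Z|\ge k(2k+1)>4k$.

*Case 4: $U\in S\setminus S'$.* Now $S'$ omits exactly one of $W,A,Y$. Take $(w,a,y)$ and $(\tilde w,\tilde a,\tilde y)$ differing only in that coordinate. Put $\xi(z)=f(w)g_a(z)h_a(y)$, and define $\tilde\xi(z)$ likewise.

We can arrange that $\xi(z)$ and $\tilde\xi(z)$ are nonproportional at more than $2k$ values of $z$. If $W$ or $Y$ is omitted, completeness gives this for every $z$. If $A$ is omitted, proportionality requires
$$\frac{g_{11}g_{20}}{g_{10}g_{21}}(z)\cdot\frac{h_{11}h_{20}}{h_{10}h_{21}}(y)=1.$$
By Assumption 2, the second factor takes different values at some $y_1,y_2$. For one of these, the equality fails on at least half of any $k(2k+1)$ given points $z$, and $k(2k+1)/2>2k$.

An alternative has the same value of $e'$ at the two chosen points. Hence
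$$\tilde\gamma(z)\,q_a(w,z,y)-\gamma(z)\,q_{\tilde a}(\tilde w,z,\tilde y)=0,$$
where $\gamma=\langle g'_a,f'(w)h'_a(y)\rangle>0$ and $\tilde\gamma$ is defined likewise. These linear forms in $e$ have $2k$ parameters. At $e=t(u)$, the form equals $\langle t,\tilde\gamma\xi-\gamma\tilde\xi\rangle$, so it is nonzero at each selected $z$. Apply Lemma C.3. □

### C.3 The triple $UZY$

**Lemma C.5.** *Let $S$ be $UZ$, $UY$ or $UZY$. For generic $e\in\mathcal E_S$, every $UZY$-alternative has $N_0=N_1$.*

*Proof.* Write $e_v=e(v,z,y)$ and define
$$\varphi^0_{vij}=e_v\,g_{v1}h_{v1}\,g_{i0}h_{j0},\qquad\varphi^1_{vij}=e_v\,g_{v0}h_{v0}\,g_{i1}h_{j1}.$$
We first show that, generically, their only linear relations are $\varphi^0_{vvv}=\varphi^1_{vvv}$. By symmetry and (G), it is enough to show this for generic $e$ depending on $(u,z)$.

The products $h_{l1}h_{m0}$ are independent, so each pair $(l,m)$ can be considered separately. The functions of $z$ multiplying $h_{l1}h_{m0}$ are
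$$e_l\,g_{l1}g_{i0}\quad\text{and}\quad e_m\,g_{i1}g_{m0},\qquad i=1,\dots,k.$$
For $l=m$, taking $e_l=1$ gives $2k-1$ distinct quadratic monomials, once the stated duplicate is removed. For $l\ne m$, taking $e_l=g_{10}/g_{l1}$ and $e_m=1$ gives $2k$ distinct quadratic monomials. Assumption 2 and (G) prove the claim.

Now fix a class $u$ of the alternative. By (R), choose $c_j$ so that $\sum_jc_jf'(w_j)$ is coordinate vector $u$, and put $r=\sum_jc_jf(w_j)$. Equality of $q_a$ gives
$$\langle r,e\,g_ah_a\rangle=e'(u,z,y)\,g_a^\top B_ah_a>0.$$
Eliminating $e'$ yields
$$\sum_{v,i,j}r_v\{(B_0)_{ij}\varphi^0_{vij}-(B_1)_{ij}\varphi^1_{vij}\}=0.$$
Choose $v$ with $r_v\ne0$. By the claim, $B_0$ and $B_1$ vanish outside entry $(v,v)$. Thus $n_0$ and $n_1$ are multiples of coordinate vector $v$. Both sum to one, so they are equal. This holds for every row $u$. □

### C.4 Proof of Theorem 1

Every member of $\mathcal S$ is the intersection of the triples in $\mathcal S$ containing it. It therefore suffices to consider triples $S'$. By Lemma A.1, we must show that $N_0=N_1$.

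Suppose first that $S\subsetneq UWA$. By (G), the families $F_a=ef$ are generically complete. Lemmas C.1 and C.2 show that $N_0=N_1$ is a permutation, and hence
$$N_0\,\frac{e(\cdot,w,1)}{e(\cdot,w,0)}=\frac{c(\cdot,w,1)}{c(\cdot,w,0)}.$$
If $S\not\subseteq UW$, then $A\in S$. Generically, the left side is then not identically one, varies with $u$ if $U\in S$, and varies with $w$ if $W\in S$. Since $c$ depends only on variables in $S'$, we have $S'\supseteq S$.

Otherwise $S$ contains $Z$ or $Y$, and Lemma C.4 gives $S'\supseteq S$. There are two possibilities.

If $U\notin S$, divide the identity for $q_a$ by $e$. This gives (6) with $F_a=f$ and with $e'/e$ in place of $e'$. Lemmas C.1 and C.2 give $N_0=N_1$.

If $U\in S$, then $S'$ is one of $UZY$, $UAY$, $UAZ$, $UWY$, $UWZ$. Lemma C.5 handles the first. The other four are covered by the proof of Theorem 3, which for finite $U$ needs finitely many completeness conditions. These hold for constant $e$, and so for generic $e\in\mathcal E_S$. □

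## D PROOF OF THEOREM 2

**(i)** Let $\psi(u)$ be $\mathbb E(Y\mid U=u,A=a)$ minus its $\nu$-average. For real $t$, define
$$N\chi=\chi+t\langle\psi,\chi\rangle1,\qquad M\gamma=\gamma-t\langle\gamma,1\rangle\psi.$$
Since $\langle\psi,1\rangle=0$, we have $N1=1$ and $\langle M\gamma,N\chi\rangle=\langle\gamma,\chi\rangle$.

Set $(N_a,M_a)=(N,M)$, and use identity operators in the other arm. Put $f'=f$, $h'_b=N_bh_b$ and $g'_b=M_bg_b$. These are correctly normalized, and by compactness they are positive for small $|t|$. They preserve $p_0$ and $p_1$. Equation (1) gives
$$\beta'(a)-\beta(a)=t\,\Pr(A=1-a)\,\|\psi\|^2,\qquad\|\psi\|>0.$$

It remains to preserve $q_b$. In arm $b$, take the following mechanism.

| $S$ | $e'$ |
|---|---|
| $WZAY$ | $q_b/\langle g'_b,fh'_b\rangle$ |
| $UZAY$, or all five variables | $e\,g_bh_b/(g'_bh'_b)$ |
| $UWAY$ | $N_b(efh_b)/(fh'_b)$ |
| $UWZA$ | $M_b(efg_b)/(fg'_b)$ |

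Each depends only on $S$, and substitution in (2) returns $q_b$.

For $UWZY$, put $v_b=fg'_bh'_b$. At $t=0$, the extra hypothesis makes $v_0$ and $v_1$ linearly independent at every $(w,z,y)$. By compactness, their Gram matrix has a uniformly bounded inverse for small $|t|$. Set $e'=e+\alpha_0v_0+\alpha_1v_1$, where the functions $\alpha_b(w,z,y)$ solve $\langle e',v_b\rangle=q_b$ for $b=0,1$.

In every case $e'$ is continuous and converges uniformly to $e$ as $t\to0$. Thus $e'\in\mathcal E_S$ for small $|t|$.

**(ii)** By Lemma C.1, $N_0$ and $N_1$ are permutations. Relabel the alternative so that $N_0=I$. Its class $u$ then consists of true class $u$ in arm 0 and true class $\sigma(u)$ in arm 1. Its causal means are given by (3), and
$$e'(u,w,0)f'_u(w)=F_{u0}(w),\qquad e'(u,w,1)f'_u(w)=F_{\sigma(u)1}(w).$$
Since $e'<1$ and $\int f'_u=1$, the permutation $\sigma$ is feasible.

Conversely, let $\sigma$ be feasible. Take $f'_u$ to be $\max\{F_{u0},F_{\sigma(u)1}\}$ divided by its integral, and define $e'$ by the last display. This gives an alternative.

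If $\int F_{ua}\le1/2$ for all $u,a$, every $\sigma$ is feasible, because the maximum of two positive functions is smaller than their sum. If $\int(f_u-F_{ua})\le\Delta/2$ for all $u,a$, then for $u\ne v$,
$$\int\max\{F_{u0},F_{v1}\}\ge\int\max\{f_u,f_v\}-\Delta=1+\mathrm{TV}(f_u,f_v)-\Delta\ge1.$$
Only the identity is then feasible. □

## E PROOF OF THEOREM 4

We use three facts about semialgebraic sets (Bochnak et al., 1998). They are closed under projection. A nonempty one satisfies $\dim(\overline X\setminus X)<\dim X$. Finitely many of them admit a compatible finite partition into smooth semialgebraic manifolds, called strata, on which a given semialgebraic function is smooth.

Fix $S$. Let $\Pi:\Theta_S\to\mathcal M_S$ be the polynomial parametrization, and put $d=\dim\mathcal M_S$. The Jacobian of $\Pi$ has rank $d$ almost everywhere. Hence the preimage of any semialgebraic set of dimension below $d$ is null.

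Let $\mathcal N\subseteq\mathcal M_S$ contain the laws produced by two parameters in $\bigcup_{S'\in\mathcal S}\Theta_{S'}$ with different $\beta$. This set is semialgebraic. Assumption 2 holds almost everywhere, so Theorem 1 and Fubini's theorem show that $\Pi^{-1}(\mathcal N)$ is null. Thus $\mathcal M_S\setminus\mathcal N$ is dense in $\mathcal M_S$, which implies $\dim\mathcal N<d$. On $\mathcal M_S\setminus\mathcal N$, the target $\beta$ is a semialgebraic function of the observed law.

Choose strata compatible with $\mathcal N$, with all the $\mathcal M_{S'}$, and with this function. For almost every parameter, the true law $P$ lies in a $d$-dimensional stratum $\Gamma$ and outside the closure of every other stratum of dimension at most $d$. Then $\Gamma\cap\mathcal N=\varnothing$, and $\beta$ is smooth on $\Gamma$. Near $P$, every $\mathcal M_{S'}$ that contains $P$ and has dimension at most $d$ coincides with $\Gamma$.

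Let $S^*$ be the first listed set with $P\in\mathcal M_{S^*}$. Then $\dim\mathcal M_{S^*}\le d$. Earlier models are compact and do not contain $P$, while the empirical law is within $O_p(n^{-1/2})$ of $P$. Therefore $\Pr(\widehat S=S^*)\to1$.

On this event, the Kullback–Leibler divergence from the empirical law to the fitted law is at most that to $P$. The fitted law is thus consistent, and lies in $\Gamma$ with probability tending to one. So it is a consistent maximum likelihood estimator in a smooth multinomial model with positive cell probabilities and a full-rank local parametrization. Such an estimator is asymptotically normal with covariance equal to the inverse Fisher information (Birch, 1964).

Near $P$, this model is exactly $\mathcal M_S$. The delta method applied to $\beta$ on $\Gamma$ completes the proof. □
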